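\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short convergence proof for stochastic momentum ADMM\\ in nonconvex and nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Zhang, Wang, Jin, Zhou and Wang introduced the stochastic momentum ADMM (SMADMM). They gave an oracle complexity of $\mathcal O(\epsilon^{-3/2})$ for constant parameters and $\tilde{\mathcal O}(\epsilon^{-3/2})$ for dynamic parameters. We derive both results from one inequality with a short proof. We project each iterate onto the constraint and follow the original objective along the projected points. The multiplier then cancels from the descent estimate, and no Lyapunov function has to be designed or bounded below. Bounded gradients are not needed. For a square constraint matrix, which the original proof implicitly requires, we cover the original parameters unchanged. For a wide matrix we obtain the same rates with a sufficiently large momentum constant, and we show that they can fail with the original one.
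\end{abstract}

\section{Introduction}
We consider the linearly constrained problem
\begin{equation}\label{prob}
\min_{x,y}\ F(x)+h(y)\quad\text{s.t.}\quad Ax+By=c,\qquad F(x)=\E_{\xi\sim\mathcal D}[f(x,\xi)],
\end{equation}
where $A\in\R^{p\times n}$, the loss $f(\cdot,\xi)$ is smooth and possibly nonconvex, and $h$ is convex and possibly nonsmooth. The function $F$ is available only through sampled gradients $\nabla f(x,\xi)$. The question is how many of these are needed to bring the expected squared KKT residual below $\epsilon$.

SMADMM \cite{deng} combines proximal ADMM with the recursive momentum estimator of \cite{storm}. The main results of \cite{deng}, Theorems 3.1 and 3.2, bound its residual after $K$ iterations by $\mathcal O(K^{-2/3})$ for constant parameters and by $\mathcal O(K^{-2/3}\ln K)$ for dynamic ones. Under mean-square smoothness, the exponent is optimal even without constraints \cite{arjevani}.

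The proof in \cite{deng} passes through seven lemmas and an auxiliary theorem, with a separate argument for each schedule. Like the related analyses in Table~\ref{tab}, it tracks the augmented Lagrangian. This function increases at every dual step and whenever the penalty grows. It also contains the multiplier, so lower bounds on $F$ and $h$ do not by themselves bound it below. These difficulties disappear if progress is measured at feasible points.

\begin{table}[ht]
\centering\small
\caption{Analyses of single-loop primal-dual methods with recursive momentum. Here $\mathcal L_\rho$ is the augmented Lagrangian.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Analysis & Quantity that is telescoped & Penalty\\ \hline
\cite{aw} (no $y$-block) & $\mathcal L_\rho$ plus five weighted terms & fixed\\ \hline
\cite[Theorem 3.1]{deng} & $\mathcal L_\rho$ & fixed\\ \hline
\cite[Theorem 3.2]{deng} & $\mathcal L_\rho$ plus one weighted term & dynamic\\ \hline
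\cite{hsm} (distributed) & $\mathcal L_\rho$ plus three weighted terms & dynamic\\ \hline
This paper & $F+h$ at feasible points & both at once\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item \textbf{Descent without multipliers.} We move $x_k$ to a nearest point $z_k$ with $Az_k+By_k=c$. The points $(z_k,y_k)$ satisfy the descent inequality of an inexact proximal gradient method (Lemma~\ref{lem:descent}), and their objective values are bounded below by assumption.

\item \textbf{One proof for both schedules.} In both theorems of \cite{deng}, the proximal weight is a fixed multiple of the penalty $\rho_k$, and the momentum parameter is a fixed multiple of $\rho_k^{-2}$. With one condition on each multiple, three linear inequalities give a bound for every slowly increasing penalty (Proposition~\ref{prop:main}). Both theorems follow from it.

\item \textbf{Nonsquare matrices.} The proof in \cite{deng} uses both $\|A^\top\lambda\|^2\ge\sigma_A\|\lambda\|^2$ and $\|Ax\|^2\ge\sigma_A\|x\|^2$ with $\sigma_A>0$ (Lemmas 4.3 and 4.4 there), which forces $A$ to be square. Our proof needs only full row rank. For wide $A$ it may require a larger momentum constant than \cite{deng} prescribes. Some change is necessary, because both original statements are false for wide $A$ (Proposition~\ref{prop:counter}).
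\end{itemize}

\subsection{Related works}
\textbf{Nonconvex and stochastic ADMM.} The usual analysis combines descent of the augmented Lagrangian with a bound on dual steps by primal steps \cite{lipong,hong,wyz}. It is used with variance reduction in \cite{huang,aw,deng,hsm}. The lower bound on the merit function comes from bounded gradients in \cite{huang} and from a separate lemma in \cite{aw}; in \cite{deng} it is stated without proof. We keep the second ingredient of this analysis: Lemma~\ref{lem:feas} is a version of the standard bound on dual steps. We phrase it through the increments of the gradient estimator, as is done for Polyak momentum in \cite{qiu}. Feasible companions of the iterates appear in \cite{wyz,lsg}, where they serve to bound the merit function below. Here the descent itself takes place along them. We do not know an earlier analysis of SMADMM of this kind.

\textbf{Momentum and auxiliary sequences.} The error recursion in Lemma~\ref{lem:storm} is due to Cutkosky and Orabona \cite{storm}; see \cite{jiang} for a recent short analysis without constraints. Running a descent argument on an auxiliary sequence is the perturbed iterate method \cite{mania}. A familiar instance is the network average in decentralized optimization \cite{lian}, which is a projection onto the consensus constraint. The polarization step in Lemma~\ref{lem:descent} is standard for inexact gradient methods, as in \cite{page}. Closing a cycle of inequalities between summed errors is the small-gain method, used for optimization in \cite{nos}. The proofs below do not rely on results from these papers.

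\section{Preliminary}
The augmented Lagrangian of \eqref{prob} is
\[
\mathcal L_\rho(x,y,\lambda)=F(x)+h(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .
\]
We measure stationarity as in \cite[Definition 2.1]{deng}.

\begin{definition}\label{def:kkt}
A random triple $(x,y,\lambda)$ is $\epsilon$-stationary if
\[
S(x,y,\lambda):=\E\big[\|\nabla F(x)-A^\top\lambda\|^2+\dist^2(B^\top\lambda,\partial h(y))+\|Ax+By-c\|^2\big]\le\epsilon .
\]
The oracle complexity is the number of evaluations of $\nabla f(x,\xi)$ needed for one of the iterates to be $\epsilon$-stationary.
\end{definition}

\begin{assumption}\label{as:oracle}
The samples are independent with law $\mathcal D$. For all $x,x'$ we have $\E\nabla f(x,\xi)=\nabla F(x)$ and
\[
\E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2,\qquad
\E\|\nabla f(x,\xi)-\nabla f(x',\xi)\|^2\le L^2\|x-x'\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:low}
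The function $h$ is proper, closed and convex. Both $F^*=\inf F$ and $h^*=\inf h$ are finite.
\end{assumption}

\begin{assumption}\label{as:rank}
The smallest eigenvalue $\sigma_A$ of $AA^\top$ is positive.
\end{assumption}

By Jensen's inequality, $\nabla F$ is $L$-Lipschitz. In \cite{deng} each $f(\cdot,\xi)$ is assumed $L$-smooth, which implies our mean-square condition. A uniform bound on $\|\nabla f(x,\xi)\|$ is also assumed there, and we omit it. Assumption~\ref{as:rank} is implicit in the theorems of \cite{deng}, whose parameters are defined by dividing by this same $\sigma_A$. We return to the shape of $A$ in Section~\ref{sec:shape}.

\section{Stochastic Momentum ADMM}
Fix matrices $H,Q\succ0$ and a starting point $(x_0,y_0,\lambda_0)$. Let $v_0$ be the average of $m$ sampled gradients at $x_0$. For $k=0,\dots,K-1$, SMADMM computes
\begin{equation}\label{alg}
\begin{aligned}
y_{k+1}&=\arg\min_y\ \mathcal L_{\rho_k}(x_k,y,\lambda_k)+\tfrac12\|y-y_k\|_H^2,\\
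x_{k+1}&=\arg\min_x\ \langle v_k-A^\top\lambda_k,x\rangle+\tfrac{\rho_k}2\|Ax+By_{k+1}-c\|^2+\tfrac{\eta_k}2\|x-x_k\|_Q^2,\\
\lambda_{k+1}&=\lambda_k-\rho_k(Ax_{k+1}+By_{k+1}-c),\\
v_{k+1}&=\nabla f(x_{k+1},\xi_{k+1})+(1-a_{k+1})\big(v_k-\nabla f(x_k,\xi_{k+1})\big),
\end{aligned}
\end{equation}
where $\xi_{k+1}$ is a fresh sample. This takes $m+2K$ oracle calls. We write
\[
r_k=Ax_k+By_k-c,\qquad d_k=x_{k+1}-x_k,\qquad e_k=v_k-\nabla F(x_k),\qquad S_k=S(x_k,y_k,\lambda_k).
\]
The parameters are tied to the penalty by two constants $\theta,\alpha>0$:
\begin{equation}\label{par}
\eta_k=\theta\rho_k,\qquad a_{k+1}=\frac{\alpha^2}{\rho_k^2},\qquad\text{where}\quad
\theta\|Q\|\le\frac{\sigma_A}{12},\qquad \alpha\ge\frac{8L}{\mu}.
\end{equation}
Here $\mu>0$ is the smallest eigenvalue of $M=\theta Q+A^\top A$. If $A$ is square, then $\mu\ge\sigma_A$.

\subsection{The convergence result with constant parameters}\label{sec:const}

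\begin{theorem}\label{thm:const}
Let Assumptions \ref{as:oracle}--\ref{as:rank} and \eqref{par} hold. Fix $c_\rho>0$ and take $\rho_k\equiv\rho=c_\rho K^{1/3}$ and $m=\lceil\rho\rceil$. Put $\psi_1=\E\mathcal L_\rho(x_1,y_1,\lambda_1)$. Then, with $C$ independent of $K$,
\[
\min_{1\le k\le K}S_k\le C(1+\Delta)K^{-2/3},\qquad
\Delta=\min\big\{|\psi_1|,\ h(y_0)-h^*+\rho\|r_0\|^2\big\}.
\]
Hence the oracle complexity is $\mathcal O(\epsilon^{-3/2})$ whenever $\Delta$ is bounded in $K$. This holds in particular if $y_0\in\operatorname{dom}h$ and $Ax_0+By_0=c$.
\end{theorem}

For square $A$, the parameters of \cite[Theorem 3.1]{deng} satisfy \eqref{par}. Indeed, let $\phi_{\min}\le\phi_{\max}$ be the extreme eigenvalues of $Q$. That theorem takes $\theta=\phi_{\min}\sigma_A/(20\phi_{\max}^2)$, so $\theta\|Q\|\le\sigma_A/20$. It takes $\alpha=c_a\ge\max\{1,40L^2/(\sigma_A\tau)\}$ with $\tau\le21\sigma_A/40$, so $\alpha^2\ge\alpha\ge76L^2/\sigma_A^2$.

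The bound in \cite{deng} is $\mathcal H_1K^{-2/3}+\mathcal H_2K^{-4/3}+\mathcal H_3K^{-2}$, with each $\mathcal H_i$ affine in $\psi_1$.\footnote{We read the factors $\rho^2$ printed in $\mathcal H_1$ as $c_\rho^2$, since otherwise that bound does not tend to zero. We do not reproduce the numerical values of the constants in \cite{deng}.} Its complexity statement therefore also presupposes that $\psi_1$, which depends on $\rho$, stays bounded. The second entry of $\Delta$ gives a condition that can be checked in advance. Since $A$ is onto, it can be arranged without oracle calls.

\subsection{The convergence result with dynamic parameters}\label{sec:dyn}

\begin{theorem}\label{thm:dyn}
Let Assumptions \ref{as:oracle}--\ref{as:rank} and \eqref{par} hold. Fix $c_\rho>0$ and take $\rho_k=c_\rho\max\{k,1\}^{1/3}$ and $m=1$. Then for every starting point, with $C$ independent of $K$,
\[
\min_{1\le k\le K}S_k\le C(1+\ln K)K^{-2/3}.
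\]
Hence the oracle complexity is $\tilde{\mathcal O}(\epsilon^{-3/2})$.
\end{theorem}

The schedule in \cite[Theorem 3.2]{deng} is $\rho_k=c_\rho k^{1/3}$, $\eta_k=c_\eta k^{1/3}$, $a_{k+1}=c_ak^{-2/3}$. It is undefined at $k=0$, and our convention for that step plays no role in the proof. The conditions imposed there include
\[
c_\eta\le\frac{\sigma_Ac_\rho}{\sqrt{160}\,\phi_{\max}},\qquad
c_a\ge\frac{20}{c_\gamma\sigma_Ac_\rho},\qquad
c_\gamma\le\frac{\sigma_Ac_\rho}{16L^2},
\]
the last being stated in \cite[Theorem 4.8]{deng}. They give $\theta\|Q\|\le\sigma_A/\sqrt{160}$ and $\alpha^2=c_ac_\rho^2\ge320L^2/\sigma_A^2$. So \eqref{par} again holds for square $A$.

\section{The proof of main results}

\subsection{Common lemmas}\label{sec:common}
Put $\hat\lambda_k=\lambda_{k+1}+\rho_kAd_k=\lambda_k-\rho_k(Ax_k+By_{k+1}-c)$. The optimality conditions of the two subproblems in \eqref{alg} are
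\begin{align}
B^\top\hat\lambda_k-H(y_{k+1}-y_k)&\in\partial h(y_{k+1}),\label{opty}\\
A^\top\lambda_{k+1}&=v_k+\theta\rho_kQd_k.\label{optx}
\end{align}
The first three updates in \eqref{alg} are Lipschitz maps of the current state. By Assumption~\ref{as:oracle} and induction, all iterates are therefore square integrable. By \eqref{opty} and the subgradient inequality, $h(y_k)$ is integrable for $k\ge1$.

In this subsection we fix $0\le j<K$ and suppose that
\begin{equation}\label{slow}
3\alpha\le\rho_k\le\rho_{k+1}\le(1+a_{k+1})\rho_k\qquad(j\le k<K).
\end{equation}
In particular $a_{k+1}\le\frac19$ and $\rho_{k+1}\le\frac{10}9\rho_k$. All sums run over $j\le k<K$. Our estimates are in terms of $\Lambda=\Gamma_j+\alpha^2\sigma^2\sum\rho_k^{-3}$, which we may assume finite, where
\[
\Gamma_j=\E\Big[F(x_j)+h(y_j)-F^*-h^*+\rho_j\|r_j\|^2+\frac{\rho_j}{\alpha^2}\|e_j\|^2+\frac1{\rho_j}\|v_j-A^\top\lambda_j\|^2\Big].
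\]

\textbf{Normalization.} Use $M^{1/2}x$ as the variable. The iteration keeps the form \eqref{alg}, with $A$, $Q$, $v_k$, $L$, $\sigma^2$ replaced by $AM^{-1/2}$, $M^{-1/2}QM^{-1/2}$, $M^{-1/2}v_k$, $L/\mu$, $\sigma^2/\mu$. The numbers $S_k$ and $\Lambda$ change by factors bounded in terms of $\mu$ and $\|M\|$. By \eqref{par},
\[
AM^{-1}A^\top\succeq A\big(\tfrac{\sigma_A}{12}I+A^\top A\big)^{-1}A^\top
=AA^\top\big(\tfrac{\sigma_A}{12}I+AA^\top\big)^{-1}\succeq\tfrac{12}{13}I .
\]
For the rest of this subsection we may thus assume
\begin{equation}\label{norm}
\theta Q=I-A^\top A,\qquad \tfrac{12}{13}I\preceq AA^\top\preceq I,\qquad \alpha\ge8L,\qquad \rho_k\ge24L .
\end{equation}

We compare the following sums:
\begin{gather*}
D=\sum\rho_k\E\|d_k\|^2,\qquad Y=\sum\E\|y_{k+1}-y_k\|_H^2,\qquad R=\sum\rho_k\E\|r_{k+1}\|^2,\\
V=\sum\rho_k^{-1}\E\|e_k\|^2,\qquad U=\sum\rho_k^{-1}\E\|v_{k+1}-v_k\|^2 .
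\end{gather*}
The first lemma bounds the movement $D$ by the gradient error $V$ and the infeasibility $R$. The next two bound $V$ and $R$ by small fractions of $D$, up to multiples of $\Lambda$.

\begin{lemma}\label{lem:descent}
$\frac12D+Y\le2V+3R+2\Lambda$.
\end{lemma}

\begin{proof}
Let $z_k=x_k-A^\top(AA^\top)^{-1}r_k$. Then $Az_k+By_k=c$ and $\|x_k-z_k\|^2\le\frac{13}{12}\|r_k\|^2$. Put
\[
u_k=z_{k+1}-z_k,\qquad P_k=F(z_k)+h(y_k)-F^*-h^*\ge0 .
\]
Feasibility gives $B(y_{k+1}-y_k)=-Au_k$, while \eqref{optx} and \eqref{norm} give $A^\top\hat\lambda_k=v_k+\rho_kd_k$. So the multiplier drops out of the subgradient inequality for \eqref{opty}:
\[
h(y_{k+1})-h(y_k)+\|y_{k+1}-y_k\|_H^2\le\langle\hat\lambda_k,B(y_{k+1}-y_k)\rangle=-\langle v_k+\rho_kd_k,u_k\rangle .
\]
Add $F(z_{k+1})-F(z_k)\le\langle\nabla F(z_k),u_k\rangle+\frac L2\|u_k\|^2$, and use $2\langle d_k,u_k\rangle=\|d_k\|^2+\|u_k\|^2-\|d_k-u_k\|^2$. This yields
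\begin{align*}
P_{k+1}-P_k+\frac{\rho_k}2\|d_k\|^2+\|y_{k+1}-y_k\|_H^2
&\le\langle\nabla F(z_k)-v_k,u_k\rangle-\frac{\rho_k-L}2\|u_k\|^2+\frac{\rho_k}2\|d_k-u_k\|^2\\
&\le\frac1{\rho_k}\|\nabla F(z_k)-v_k\|^2+\frac{\rho_k}2\|d_k-u_k\|^2\\
&\le\frac2{\rho_k}\|e_k\|^2+\frac43\rho_k\big(\|r_k\|^2+\|r_{k+1}\|^2\big).
\end{align*}
The second line is Young's inequality. The third uses $\|\nabla F(z_k)-v_k\|\le\|e_k\|+L\|x_k-z_k\|$ and $d_k-u_k=(x_{k+1}-z_{k+1})-(x_k-z_k)$. Both use $\rho_k\ge24L$. Take expectations and sum. Since $P_K\ge0$ and $\frac43(1+\frac{10}9)\le3$,
\[
\tfrac12D+Y\le2V+3R+\E P_j+\tfrac43\rho_j\E\|r_j\|^2 .
\]
The last two terms total at most $2\Gamma_j$, because smoothness gives
\[
F(z_j)+F^*\le F(z_j)+F(2x_j-z_j)\le2F(x_j)+L\|x_j-z_j\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:storm}
$\max\{V,4U\}\le\frac1{24}D+3\Lambda$.
\end{lemma}

\begin{proof}
Let $\E_k$ denote expectation given the samples drawn before $\xi_{k+1}$, which determine $x_{k+1}$. Put
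\[
w_k=\nabla f(x_{k+1},\xi_{k+1})-\nabla f(x_k,\xi_{k+1})+a_{k+1}\big(\nabla f(x_k,\xi_{k+1})-\nabla F(x_k)\big).
\]
The update of $v_k$ and Assumption~\ref{as:oracle} give
\begin{equation}\label{w}
\begin{gathered}
v_{k+1}-v_k=w_k-a_{k+1}e_k,\qquad e_{k+1}=(1-a_{k+1})e_k+(w_k-\E_kw_k),\\
\E\|w_k\|^2\le2L^2\E\|d_k\|^2+2a_{k+1}^2\sigma^2 .
\end{gathered}
\end{equation}
Since $\rho_{k+1}\le\frac{10}9\rho_k$ and $\alpha\ge8L$, the last bound shows that
\[
W:=\alpha^{-2}\Big(\rho_j\E\|e_j\|^2+\sum\rho_{k+1}\E\|w_k\|^2\Big)\le\tfrac1{24}D+3\Lambda .
\]
The two summands of $e_{k+1}$ are orthogonal in mean square. Also $\rho_{k+1}(1-a_{k+1})^2\le\rho_k(1-a_{k+1})=\rho_k-\alpha^2/\rho_k$ by \eqref{slow}. Hence
\[
\rho_{k+1}\E\|e_{k+1}\|^2\le\Big(\rho_k-\frac{\alpha^2}{\rho_k}\Big)\E\|e_k\|^2+\rho_{k+1}\E\|w_k\|^2,
\]
and summing gives $V\le W$. Finally, the first identity in \eqref{w} and $\rho_k^{-1}\le\rho_{k+1}/(9\alpha^2)$ give $U\le\frac29W+\frac2{81}V\le\frac14W$.
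\end{proof}

\begin{lemma}\label{lem:feas}
$R\le4U+\frac1{24}D+4\Lambda$.
\end{lemma}

\begin{proof}
Multiplying \eqref{optx} by $A$ gives $AA^\top\lambda_{k+1}=Av_k+\rho_k(I-AA^\top)Ad_k$. For $k>j$, subtract the same identity at $k-1$. Since $\lambda_k-\lambda_{k+1}=\rho_kr_{k+1}$, \eqref{norm} yields
\[
12\rho_k\|r_{k+1}\|\le13\|v_k-v_{k-1}\|+\rho_k\|d_k\|+\rho_{k-1}\|d_{k-1}\| .
\]
For $k=j$, subtract $AA^\top\lambda_j$ instead. The same bound results, with $A^\top\lambda_j$ in place of $v_{j-1}$ and without the last term. Now square, divide by $144\rho_k$, take expectations and sum. As $\rho_k$ is nondecreasing, we get $R\le\frac3{144}\big(169(U+\Gamma_j)+2D\big)$.
\end{proof}

\begin{proposition}\label{prop:main}
Under Assumptions \ref{as:oracle}--\ref{as:rank}, \eqref{par} and \eqref{slow},
\[
\sum_{k=j+1}^{K}S_k\le C_0\,\rho_K\Big(\Gamma_j+\alpha^2\sigma^2\sum_{k=j}^{K-1}\rho_k^{-3}\Big),
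\]
where $C_0$ depends only on $\alpha$, $\mu$, $\|M\|$, $\|B\|$ and $\|H\|$.
\end{proposition}

\begin{proof}
It suffices to treat the normalized case. Lemmas \ref{lem:storm} and \ref{lem:feas} give $V\le\frac1{24}D+3\Lambda$ and $R\le\frac1{12}D+7\Lambda$. Lemma~\ref{lem:descent} becomes
\[
\tfrac12D+Y\le\tfrac13D+29\Lambda .
\]
Thus $D$, $Y$, $V$ and $R$ are all at most $174\Lambda$. By \eqref{optx}, \eqref{opty} and \eqref{norm},
\begin{align*}
\|\nabla F(x_{k+1})-A^\top\lambda_{k+1}\|&\le\|e_k\|+2\rho_k\|d_k\|,\\
\dist(B^\top\lambda_{k+1},\partial h(y_{k+1}))&\le\rho_k\|B\|\|d_k\|+\|H\|^{1/2}\|y_{k+1}-y_k\|_H .
\end{align*}
Therefore
\[
\sum\rho_k^{-1}S_{k+1}\le2V+(8+2\|B\|^2)D+2\|H\|\rho_j^{-1}Y+\rho_j^{-2}R .
\]
The claim follows from $3\alpha\le\rho_j\le\rho_k\le\rho_K$.
\end{proof}

We now return to the original variables, and $C$ denotes constants independent of $K$. Since $S_1$ is finite, any finite set of values of $K$ can be absorbed into $C$. So it is enough to prove each theorem for large $K$.

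\subsection{Proof of Section \ref{sec:const}}
\begin{proof}[Proof of Theorem \ref{thm:const}]
Let $K\ge2$ be so large that $\rho\ge3\alpha$. Then \eqref{slow} holds, and $K\rho^{-3}=c_\rho^{-3}$. Proposition~\ref{prop:main} gives
\[
\min_{1\le k\le K}S_k\le C(1+\Gamma_j)K^{-2/3}\qquad(j=0,1).
\]
Since $\rho\E\|e_0\|^2\le\rho\sigma^2/m\le\sigma^2$, we have $\Gamma_0\le C+h(y_0)-h^*+\rho\|r_0\|^2$.

It remains to check that $\Gamma_1\le CG$, where $G=1+|\psi_1|$. From $\lambda_1=\lambda_0-\rho r_1$ and Young's inequality,
\[
\E\big[F(x_1)+h(y_1)-F^*-h^*+\rho\|r_1\|^2\big]\le\psi_1-F^*-h^*+\frac{\|\lambda_0\|^2}{2\rho}\le CG .
\]
By \eqref{optx}, $\theta\rho Qd_0=A^\top\lambda_1-v_0=A^\top\lambda_0-v_0-\rho A^\top r_1$. So $\rho^{-1}\E\|v_0-A^\top\lambda_1\|^2$ and $\rho\E\|d_0\|^2$ are at most $CG$. By \eqref{w}, which does not use the normalization, so are $\rho\E\|e_1\|^2$ and $\rho\E\|v_1-v_0\|^2$. These estimates cover every term of $\Gamma_1$.
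\end{proof}

\subsection{Proof of Section \ref{sec:dyn}}
\begin{proof}[Proof of Theorem \ref{thm:dyn}]
Since $a_{k+1}=(\alpha/c_\rho)^2k^{-2/3}$, there is $j\ge1$ with $\frac1{3k}\le a_{k+1}\le\frac19$ for all $k\ge j$. As $\rho_{k+1}/\rho_k\le1+\frac1{3k}$, condition \eqref{slow} holds. The number $\Gamma_j$ is finite and independent of $K$. For $K\ge2j$, Proposition~\ref{prop:main} gives
\[
\min_{1\le k\le K}S_k\le2C_0c_\rho\big(\Gamma_j+\alpha^2\sigma^2c_\rho^{-3}(1+\ln K)\big)K^{-2/3}.\qedhere
\]
\end{proof}

\section{Nonsquare constraint matrices}\label{sec:shape}
The proofs are now complete. This section explains why our hypotheses differ from those printed in \cite{deng}, which allow $A$ to have full row or full column rank.

If $A$ is tall, then $\sigma_A=0$ and the parameters of \cite{deng} are undefined. Using the smallest eigenvalue of $A^\top A$ instead does not save the statements: for $A=B=(1,0)^\top$ and $c=(0,1)^\top$ we always have $S_k\ge1$. If $A$ has full column rank and its range contains $c$ and the columns of $B$, the constraint can be restricted to that range. Then $A$ becomes square, and our theorems apply.

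If $A$ is wide with full row rank, our theorems apply with the values of $\rho_k$, $\eta_k$ and $m$ from \cite{deng}, provided $\alpha\ge8L/\mu$. The original momentum constant can be too small, because only $\eta_kQ$ limits the steps along $\ker A$. To see this, take
\[
A=(0\ \ 1),\quad B=-1,\quad c=0,\quad h=0,\quad H=1,\quad Q=\operatorname{diag}(q,1),\quad q=10^{-3},
\]
and $f(x,\xi)=\sin(x^{(1)}+x^{(2)}+\xi)$ with $\xi$ uniform on $[0,2\pi]$. Start from $(x_0,y_0,\lambda_0)=0$, which is feasible. Then $F=0$, and all assumptions of \cite{deng} hold with $L=2$ and $\sigma_A=1$. Consider two schedules:
\begin{itemize}
\item[(i)] the one in \cite[Theorem 3.1]{deng}, for which $\theta=q/20$ and $300\le\alpha\le338$;
\item[(ii)] $c_\rho=1000$, $c_a=1$, $c_\eta=50$, which \cite[Theorem 3.2]{deng} allows (with $c_\nu=4$, $c_\gamma=15$), and for which $\theta=1/20$ and $\alpha=1000$. The step $k=0$ is as in Theorem~\ref{thm:dyn}.
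\end{itemize}

\begin{proposition}\label{prop:counter}
For both schedules, $K^{2/3}(\ln K)^{-1}\min_{1\le k\le K}S_k\to\infty$ as $K\to\infty$, although $\E\mathcal L_{\rho_k}(x_k,y_k,\lambda_k)$ is bounded uniformly in $k$ and in large $K$.
\end{proposition}

\begin{proof}
Take $K$ large, so that the nonincreasing sequence $a_k$ is at most $1$. Write $a=a_{k+1}$, $v_k=s_k(1,1)^\top$ and $t_k=d_k^{(1)}+d_k^{(2)}$. Then $s_{k+1}=(1-a)s_k+\zeta_k$, where
\begin{equation}\label{zeta}
\E_k\zeta_k=0,\qquad \E_k\zeta_k^2=\tfrac12a^2+(1-a)(1-\cos t_k),\qquad |\zeta_k|\le\min\{2,|t_k|+a\}.
\end{equation}
By induction $a_{k+1}|s_k|\le2$ and $a_{k+1}\E s_k^2\le4$. In particular $|s_{k+1}-s_k|\le4$. Conditions \eqref{opty} and \eqref{optx} give
\[
(1+\rho_k)\hat\lambda_k=\lambda_k-\rho_kr_k,\qquad
\lambda_{k+1}=\frac{s_k+\theta\hat\lambda_k}{1+\theta},\qquad
\rho_kt_k=-\frac{s_k}{\theta q}+\frac{\hat\lambda_k-s_k}{1+\theta}.
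\]
The first identity shows that $\hat\lambda_0=0$ and $\rho_k|\hat\lambda_k|\le4\max\{|\lambda_k|,|\lambda_{k-1}|\}$ for $k\ge1$. Since $\rho_k\ge300$, a joint induction gives
\[
\rho_k|\hat\lambda_k|\le4(|s_k|+9),\qquad |\lambda_{k+1}|\le|s_k|+1 .
\]
Hence $\E\lambda_k^2\le C\rho_k^2$ and $\E\hat\lambda_k^2\le C$, and so $\rho_k^2\E r_{k+1}^2=\E(\lambda_{k+1}-\lambda_k)^2\le C$. This bounds $\E\mathcal L_{\rho_k}(x_k,y_k,\lambda_k)=\E[-\lambda_kr_k+\frac12\rho_kr_k^2]$.

As $\rho_k\ge300/\sqrt a$, we also have $\hat\lambda_k^2\le(s_k^2+a)/32$. Together with $1/(\theta q)\ge4\alpha$, this gives
\begin{equation}\label{t}
7as_k^2-\tfrac12a^2\le t_k^2\le Ca(s_k^2+a),\qquad \lambda_{k+1}^2\ge\tfrac13s_k^2-a .
\end{equation}
Put $X_k=s_k^4+a_{k+1}^2$. Expand $s_{k+1}^2$ and $s_{k+1}^4$, and use \eqref{zeta}, \eqref{t} and $1-\cos t\ge t^2/2-t^4/24$. For $a\le\frac17$ we obtain
\begin{equation}\label{mom}
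\E_ks_{k+1}^2\ge(1+a)s_k^2+\tfrac14a^2-Ca^2X_k,\qquad \E_kX_{k+1}\le(1+Ca)X_k .
\end{equation}

Fix $k$ with $b=a_{k+1}$ small. Let $N=\lceil b^{-1}\sqrt{\ln(1/b)}\,\rceil$ and $i=\max\{k-N,0\}$. In case (ii), $N=o(k)$. So in both cases $b\le a_{l+1}\le2b$ for $i\le l\le k$, and $i=0$ occurs only in case (i). Below, $o(1)$ is deterministic and refers to $b\to0$. Jensen's inequality gives
\[
\E_is_k^2\ge(1-2b)^{2N}s_i^2=b^{o(1)}s_i^2 .
\]
If $i=0$, then $\E s_0^2=1/(2m)$ yields $\E s_k^2\ge b^{1/2+o(1)}$. If $i>0$, then $\E_is_k^2\ge b^{1/2+o(1)}$ on the event $s_i^2\ge\sqrt b$. On its complement, \eqref{mom} gives $\E_iX_l\le b^{1-o(1)}$ for $i\le l\le k$, and then $\E_is_{l+1}^2\ge(1+b)\E_is_l^2+b^2/8$. So on this complement
\[
\E_is_k^2\ge\tfrac18b\big((1+b)^N-1\big)\ge\tfrac18b\big(e^{\frac12\sqrt{\ln(1/b)}}-1\big).
\]
In every case, \eqref{t} gives $S_{k+1}\ge\E\lambda_{k+1}^2\ge b\ln^2(1/b)$ once $b$ is below a fixed threshold.

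In case (i), $b$ is a fixed multiple of $K^{-2/3}$ for all $k$, and the claim follows. In case (ii), $b\ge K^{-2/3}$, and the estimate covers all $k$ outside a fixed finite set. For each remaining $k$, the number $S_{k+1}$ does not depend on $K$. It is positive, because $\hat\lambda_k$ is determined before $s_k$ is sampled and $s_k$ has positive conditional variance.
\end{proof}

\section{Conclusion}
Once its iterates are projected onto the constraint, SMADMM satisfies the descent inequality of an inexact proximal gradient method. The errors in this inequality come from the estimator and from infeasibility. Up to initial and variance terms, both are small fractions of the movement of the iterates. This gives the constant and dynamic rates of \cite{deng} together and without bounded gradients. It also identifies a momentum condition under which they hold for every constraint matrix of full row rank.

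\end{document}
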